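\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Pu}{P_{\mathrm{u}}}
\newcommand{\Cd}{C^{\mathrm{d}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Mismatched Ratio List Decoding\\ with Distinct Codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A list of size $e^{n\Theta}$ raises the mismatch capacity by exactly $\Theta$, and the known proof attains this gain by repeating every codeword $e^{n\Theta}$ times. We ask what can be achieved over a discrete memoryless channel with a real-valued additive metric when the codewords must be distinct. For almost every channel and metric, we show that the capacity for sufficiently large lists has the single-letter form $\max_P\min\{H(P),I_q(P,W)+\Theta\}$, where $I_q$ is the LM rate. This covers a nonempty, possibly short, interval of list exponents on which the capacity is below the logarithm of the input alphabet size. Under regularity and non-stationarity conditions at the uniform input, we also find the exact tradeoff between list size and error exponent, for high rates and small exponents.

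Next, consider a strictly positive channel for which the uniform input is not optimal, and let $\Theta_1$ exceed the equivocation of every capacity-achieving input. We prove the capacity formula for all $\Theta\geq\Theta_1$, provided that the metric is close enough to the log-likelihood. Examples show that this threshold cannot be lowered in general. The main tool is a strong converse for constant composition codes: under a regularity condition, a code can improve on the LM rate only in proportion to the difference between the entropy of its composition and its rate.
\end{abstract}

\section{Introduction}

A list decoder succeeds whenever the transmitted message is one of the candidates that it outputs. The notion goes back to Elias \cite{Elias} and Wozencraft \cite{Wozencraft}. For lists of exponential size $e^{n\Theta}$ and optimal decoding, both the capacity and the reliability function of the discrete memoryless channel (DMC) are known (see \cite{SGB,Merhav} and references therein). Somekh-Baruch \cite{Ratio} proposed to measure a list decoder by the ratio of the number of messages to the list size. She also treated mismatched list decoding, where the candidates are ranked by a prescribed metric $q$, and proved that the largest exponent of the ratio is the mismatch capacity $C_q$. Equivalently, the capacity with lists of size $e^{n\Theta}$ is $C_q+\Theta$.

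The direct part of that result takes a code of rate close to $C_q$ and assigns $e^{n\Theta}$ messages to each codeword. Messages that share a codeword cannot be separated by any later processing of the received signal, even over a noiseless channel. In this paper we ask what happens when different messages must have different codewords. The rate $R$ is then at most $\log|\calX|$, where $\calX$ is the input alphabet, and the best exponent of the ratio becomes a function $\rho_q(R)$ of the required rate. Three cases arise:
\begin{itemize}
\item If $R<C_q$, no list is needed, and $\rho_q(R)=C_q$ by \cite{Ratio}.
\item If $R=\log|\calX|$, the code occupies a fraction $e^{-o(n)}$ of the input space, which leaves little room for adapting it to the metric.
\item In between, the deficit $\log|\calX|-R$ can be spent either on a better composition or on structure within a type class. The question is which of the two is more profitable.
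\end{itemize}

The first case is the classical problem of mismatched decoding (see \cite{Survey} and references therein). Constant composition random coding achieves the LM rate $I_q(P,W)$ of Csisz\'ar and K\"orner \cite{CK81} and Hui \cite{Hui}, which is tight for that ensemble \cite{MKLS}. Structured codes can do better \cite{CN,Lapidoth}. Balakirsky \cite{Balakirsky} claimed that the LM rate is tight for binary inputs, but this was refuted in \cite{Counter}, and the faulty steps were recently located in \cite{Diagnosis}. Single-letter upper bounds on $C_q$ were obtained in \cite{AKG,Multicast,Genie}. By \cite{Ratio} they also bound the exponent of the ratio. They apply equally to codes with repetitions, however, and so they do not detect the effect studied here. Recent work on lists with a general metric includes random coding exponents \cite{MY} and exact one-shot expressions \cite{EF}. With an unconstrained decoder, an entropy limit on the rate of a list code also appears in Hayashi's secure list decoding \cite{Hayashi}.

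We show that for almost every channel and metric there is an interval of rates, ending at $\log|\calX|$, on which
\begin{equation}\label{eq:intro}
\rho_q(R)=\max_{P:\,H(P)\geq R}I_q(P,W).
\end{equation}
On this interval the LM rate is therefore a converse for all codes, and a whole type class is an optimal code. Under two conditions at the uniform input we obtain the exact error exponent as well, for high rates and small exponents. It was asked in \cite[Sec.~IV-C]{Ratio} whether the tightness of the sphere-packing bound for exponential lists has a mismatched counterpart. Our result supplies one for distinct codewords in this range.

The interval becomes large when the mismatch is mild. Let $W$ be strictly positive, and let $H^*<\log|\calX|$ be the largest entropy of a capacity-achieving input. For every $R_1>H^*$, formula (\ref{eq:intro}) holds on all of $[R_1,\log|\calX|]$ once $q$ is close enough to $\log W$. We also give channels for which it fails at each $R<H^*$ for metrics arbitrarily close to $\log W$.

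These results follow from one inequality. Under a regularity condition, reliable codes of composition $P$ and rate $R$ have a ratio exponent of at most
\begin{equation}\label{eq:intro2}
I_q(P,W)+c\,\sqrt{I(P,W)-I_q(P,W)}\;\big(H(P)-R\big),
\end{equation}
where $c$ is locally uniform in $(P,W,q)$. The linear dependence on $H(P)-R$ is essential. A deficit $\delta$ spent on the composition generically gains an amount of order $\sqrt{\delta}$, whereas by (\ref{eq:intro2}) the same deficit spent on structure gains $O(\delta)$.

To prove (\ref{eq:intro2}) we count the codewords that have a prescribed joint type with the channel output. Counting results for dense families, with a loss that vanishes with the deficit, go back to Frankl and R\"odl \cite{FR}; see also \cite{KL}. We use a symbol-by-symbol coupling, a device employed by Marton \cite{Marton} and, for reverse small-set expansion, by Yu, Anantharam and Chen \cite{YAC}. The idea of passing between the true channel and a test channel by altering selected coordinates is already present in \cite{Balakirsky}. Our construction controls both the count and the joint type to first order in the deficit. It acts only on a random subset of the coordinates, and this produces the square root factor in (\ref{eq:intro2}).

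Section \ref{sec:def} sets up the problem. Section \ref{sec:main} contains the converse and direct results for general metrics. Section \ref{sec:near} deals with nearly matched metrics and with the sharpness of the assumptions, and Section \ref{sec:disc} concludes.

\section{Problem Formulation and Definitions}\label{sec:def}

Let $W$ be a DMC with finite alphabets $\calX$ and $\calY$, each of size at least two, and with Shannon capacity $C$. A metric is a function $q:\calX\times\calY\to\mathbb{R}$, and the score of a pair of sequences is $q_n(x^n,y^n)=\sum_{i}q(x_i,y_i)$.

Logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, and inequalities between an array and a number hold entrywise. We write $P\times W$ for the joint distribution of input and output, $PW$ for the output distribution, $P\otimes Q$ for a product, and $\Pi(P,Q)$ for the set of couplings of $P$ and $Q$. For a joint distribution $\pi$, the mutual information is $I(\pi)$ and the mean of a function $f$ is $\pi(f)$. The joint type of $(x^n,y^n)$ is $\hat P_{x^ny^n}$. The standard estimates on types, and the basic properties of divergence, can be found in \cite{CKbook}.

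\begin{definition}
A code is a nonempty \emph{set} $\calC_n\subseteq\calX^n$. The rank of a codeword is
\[
N(x^n,y^n)=\big|\{\bar x^n\in\calC_n:\ q_n(\bar x^n,y^n)\geq q_n(x^n,y^n)\}\big|.
\]
The error probability with list size $L$ is $P_e(\calC_n,L)=\Pr\{N(X^n,Y^n)>L\}$, where $X^n$ is uniform on $\calC_n$ and $Y^n$ is the channel output.
\end{definition}

This is the error probability for constant list size used in \cite{Ratio}. The only change is that codewords cannot be repeated.

\begin{definition}
For $0\leq R\leq\log|\calX|$ and $E\geq0$, let $\rho_q(R,E)$ be the supremum of all $\rho$ for which there are codes with
\[
\liminf_{n\to\infty}\tfrac1n\log|\calC_n|\geq R,\qquad P_e(\calC_n,|\calC_n|e^{-n\rho})=o(e^{-nE}).
\]
We call $\rho_q(R)=\rho_q(R,0)$ the ratio-capacity at rate $R$.
\end{definition}

\begin{definition}
For $\Theta\geq0$, the list capacity with distinct codewords, $\Cd_q(\Theta)$, is the supremum of $\liminf_n\frac1n\log|\calC_n|$ over code sequences with $P_e(\calC_n,e^{n\Theta})\to0$.
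\end{definition}

The LM rate is
\begin{equation}\label{eq:LM}
I_q(P,W)=\min\{I(\pi):\ \pi\in\Pi(P,PW),\ \pi(q)\geq(P\times W)(q)\}.
\end{equation}
It is continuous in $P$ \cite{CN}. It is jointly lower semicontinuous in $(P,W)$, because a limit of feasible points is feasible. Define
\begin{align}
J_E(P)&=\min_{V:\,D(V\|W|P)\leq E}I_q(P,V),\\
F_q(R)&=\max_{P:\,H(P)\geq R}I_q(P,W),\\
\Gamma_q(\Theta)&=\max_P\min\{H(P),\,I_q(P,W)+\Theta\}.
\end{align}
Note that $J_0(P)=I_q(P,W)$. Let $\Pu$ be the uniform input, and put $\Theta_{\max}=\log|\calX|-I_q(\Pu,W)$. Then $\Gamma_q(\Theta)<\log|\calX|$ exactly when $\Theta<\Theta_{\max}$.

When $P$ and $W$ are understood, we write $\omega=P\times W$ and $Q=PW$. If $W>0$, every $\pi\in\Pi(P,Q)$ satisfies
\begin{equation}\label{eq:identity}
I(\pi)=I(P,W)+(\pi-\omega)(\log W)+D(\pi\|\omega).
\end{equation}
In particular, $I_q(P,W)=I(P,W)$ for $q=\log W$.

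\begin{definition}
The triple $(P,W,q)$ is \emph{regular} if $P>0$, $Q>0$, and
\begin{equation}\label{eq:regular}
(P\otimes Q)(q)<\omega(q)<\max_{\pi\in\Pi(P,Q)}\pi(q).
\end{equation}
\end{definition}

The first inequality in (\ref{eq:regular}) says that the LM rate is positive. The following lemma shows that the LM rate is smooth at regular triples.

\begin{lemma}\label{lem:smooth}
The regular triples form an open set. For $(P,W,q)$ near a regular triple and $u$ near $0$, the function $I(\pi)$ has a unique minimizer $\pi_u$ on
\[
\{\pi\in\Pi(P,Q):\ \pi(q)\geq\omega(q)+u\}.
\]
This minimizer is strictly positive and real analytic in $(P,W,q,u)$. If $P>0$ and $W>0$, the first inequality in (\ref{eq:regular}) implies the second.
\end{lemma}

\begin{proof}
Fix a regular triple and let $u=0$. On $\Pi(P,Q)$ the function $I(\pi)=H(P)+H(Q)-H(\pi)$ is strictly convex, and its unconstrained minimizer $P\otimes Q$ is infeasible. Hence $\pi_0$ is unique and the score constraint is active. Some mixture of $P\otimes Q$ with a maximizer in (\ref{eq:regular}) is feasible and strictly positive. Since entropy has infinite slope at the boundary, $\pi_0>0$. Consequently
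\begin{equation}\label{eq:lagrange}
\log\pi_0(x,y)=s\,q(x,y)+a(x)+b(y)
\end{equation}
for some $s>0$ and some functions $a,b$.

By (\ref{eq:regular}), $q$ is not the sum of a function of $x$ and a function of $y$. The linear constraints are thus independent once one redundant marginal constraint is deleted. The Hessian of the entropy is negative definite, so the Lagrange equations have a nonsingular Jacobian and the analytic implicit function theorem applies. The continued solution has $\pi>0$ and $s>0$, so it is the minimizer by convexity.

Finally, a strictly positive coupling cannot maximize a linear function that is nonconstant on $\Pi(P,Q)$. Applied to $\pi_0$ this gives openness, and applied to $\omega$ it gives the last assertion.
\end{proof}

If $P>0$, $W>0$ and $C>0$, then $(P,W,\log W)$ is regular, since
\begin{equation}\label{eq:matchedreg}
(\omega-P\otimes Q)(\log W)=D(\omega\|P\otimes Q)+D(P\otimes Q\|\omega)>0.
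\end{equation}

\begin{definition}
A \emph{$(P,\delta)$-sequence} is a sequence of codes $A_n$, defined for infinitely many $n$, such that all words of $A_n$ have a common type $P_n\to P$, and $\frac1n\log|A_n|\to H(P)-\delta$. We call $\delta\geq0$ its deficit.
\end{definition}

\section{Converse and Direct Results for Codes with Distinct Codewords}\label{sec:main}

We start with a coding theorem that covers the ratio-capacity and the error exponent together.

\begin{theorem}\label{th:main}
Let a DMC $W$ and a metric $q$ be given.

(i) Converse part: Suppose that $(\Pu,W,q)$ is regular and that $\Pu$ is not a stationary point of $P\mapsto I_q(P,W)$ on the simplex. Then there are $R_0<\log|\calX|$ and $E_0>0$ such that for all $R\in[R_0,\log|\calX|]$ and $E\in[0,E_0]$,
\begin{equation}\label{eq:mainconv}
\rho_q(R,E)\leq\sup_{P:\,H(P)=R}J_E(P).
\end{equation}

(ii) Direct part: For all $R\in[0,\log|\calX|]$ and $E\geq0$, whole type classes achieve
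\begin{equation}\label{eq:maindir}
\rho_q(R,E)\geq\sup_{P:\,H(P)\geq R}J_E(P).
\end{equation}
In the setting of (i), both bounds are therefore equalities, and $\rho_q(R)=F_q(R)$.
\end{theorem}

\begin{corollary}\label{cor:ae}
For every pair $(W,q)$ that satisfies the assumptions of Theorem \ref{th:main}(i), and also for Lebesgue-almost every pair on the given alphabets, there is $\Theta_0\in[0,\Theta_{\max})$ such that
\begin{equation}\label{eq:listcap}
\Cd_q(\Theta)=\max_P\min\{H(P),\,I_q(P,W)+\Theta\}
\end{equation}
for all $\Theta\geq\Theta_0$.
\end{corollary}

The assumptions are easy to test, as the next example illustrates. Its numerical values are not used in any proof.

\begin{example}
The counter-example of \cite{Counter}, for which $C_q>\max_PI_q(P,W)$, is
\[
W=\begin{pmatrix}0.97&0.03&0\\0.1&0.1&0.8\end{pmatrix},\qquad
\big(e^{q(x,y)}\big)=\begin{pmatrix}1&1&1\\1&0.5&1.36\end{pmatrix}.
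\]
At $\Pu$, the three terms of (\ref{eq:regular}) are approximately $0.039$, $0.088$ and $0.123$. By (\ref{eq:lagrange}), the gradient of the LM rate has entries $\sum_yW(y|x)\log\frac{\pi_0(x,y)}{P(x)Q(y)}$, up to a common constant. Numerically, the second row of $\pi_0$ is $(0.2076,\,0.0016,\,0.2908)$, and the two entries are about $0.22$ and $-0.03$. So (\ref{eq:listcap}) fails for this pair at $\Theta=0$, yet it is exact on an interval below $\Theta_{\max}$.
\end{example}

The converse part rests on the following strong converse, which is valid at every rate.

\begin{theorem}\label{th:linear}
For every compact set $\calK$ of regular triples there is a constant $c$ with the following property. If $(P,W,q)\in\calK$, $\{A_n\}$ is a $(P,\delta)$-sequence, and
\begin{equation}\label{eq:linear}
\rho>I_q(P,W)+c\,\delta\,\sqrt{I(P,W)-I_q(P,W)},
\end{equation}
then $P_e(A_n,|A_n|e^{-n\rho})\to1$.
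\end{theorem}

\subsection{The Joint Types Seen from the Channel Output}

In a random code, the expected fraction of codewords having joint type $\pi$ with the output is about $e^{-nI(\pi)}$. The next lemma says that every code with a small deficit has nearly that many such codewords. It does not involve the metric.

\begin{lemma}\label{lem:count}
Let $\{A_n\}$ be a $(P,\delta)$-sequence, let $\theta\in(0,1]$ and $\sigma\in\Pi(P,Q)$, and put $\pi=(1-\theta)\omega+\theta\sigma$. Suppose that $\sigma\geq m$ and $\pi\geq m$ for some $m>0$. Define
\[
\kappa=\sum_y\min_xW(y|x),\qquad \beta=\frac{\theta}{\theta+(1-\theta)\kappa}.
\]
Then for every $\eta>112\,\beta\delta/m^3$, the output $Y^n$ of a uniformly chosen codeword satisfies, with probability tending to one,
\begin{equation}\label{eq:count}
\big|\{x^n\in A_n:\ \|\hat P_{x^nY^n}-\pi\|\leq\eta\}\big|\ \geq\ |A_n|\,e^{-n(I(\pi)+\eta)}.
\end{equation}
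\end{lemma}

\begin{proof}
Fix $\delta'>\delta$ with $112\beta\delta'/m^3<\eta$. Let $B_n$ be the set of outputs that violate (\ref{eq:count}). Suppose, for a contradiction, that $B_n$ has probability at least $2\epsilon>0$ along a subsequence, and restrict $n$ to this subsequence. The subcode $A'=\{x^n\in A_n:W^n(B_n|x^n)\geq\epsilon\}$ has at least $\epsilon|A_n|$ words.

Let $B'$ consist of the sequences within Hamming distance $n^{2/3}$ of $B_n$. We use the blowing-up inequality \cite{Marton}: under a product measure on $\calY^n$, the product of the probabilities of two sets at distance at least $\ell$ is at most $e^{-\ell^2/n}$. It shows that $W^n(B'|x^n)\to1$ uniformly on $A'$.

From now on $X=X^n$ has the uniform law $\mu$ on $A'$, and $Y=Y^n$ is its output. Thus
\begin{equation}\label{eq:start}
\Pr\{Y\in B'\}\to1,\qquad D(\mu\|P^n)=n\delta+o(n).
\end{equation}
We will construct a new coupling $(X',Y')$ of the laws of $X$ and $Y$, under which the joint type is close to $\pi$.

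\emph{Step 1: The deficit on a random set of coordinates.}
Let $S$ contain each index of $\{1,\dots,n\}$ with probability $\theta$, independently of the other indices and of $(X,Y)$. Put $Z=(S,Y_{S^c})$. We claim that
\begin{equation}\label{eq:budget}
\EE\,D(P_{Y_S|Z}\|Q^S)\leq\EE\,D(P_{X_S|Z}\|P^S)\leq\beta D(\mu\|P^n).
\end{equation}
Given $Z$, the sequence $Y_S$ is obtained by passing $X_S$ through the channel, so the first inequality is data processing. The second combines a comparison with an erasure channel (cf.\ \cite{PW}) with the argument behind Shearer's inequality \cite{CGFS}, as follows.

Write $W(y|x)=\kappa Q_1(y)+(1-\kappa)W_1(y|x)$ for a distribution $Q_1$ and a channel $W_1$. Let $T$ be the set of coordinates in $S^c$ at which $W_1$ is used. The pair $(S,T)$ is independent of $X$, and given $(S,T,X_T)$ the sequence $Y_{S^c}$ is independent of $X$. By convexity, additional conditioning can only increase an expected divergence from a fixed measure. With $[i]=\{1,\dots,i\}$, this and the chain rule give
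\[
\EE\,D(P_{X_S|Z}\|P^S)\leq\EE\,D(P_{X_S|X_T}\|P^S)\leq\EE\sum_{i\in S}D(P_{X_i|X_{T\cup[i-1]}}\|P).
\]
Given $T$, each $i\notin T$ belongs to $S$ with probability $\beta$. The right-hand side therefore equals
\[
\beta\,\EE\sum_{i\notin T}D(P_{X_i|X_{T\cup[i-1]}}\|P)=\beta\,\EE\,D(P_{X_{T^c}|X_T}\|P^{T^c})\leq\beta D(\mu\|P^n),
\]
which proves (\ref{eq:budget}).

\emph{Step 2: The coupling.}
Draw $Z$ and set $Y'_{S^c}=Y_{S^c}$. Generate the pairs $(X'_i,Y'_i)$, $i\in S$, in increasing order of $i$. At index $i$, let $\mu_i$ be the conditional law of $X_i$ given $Z$ and $X_{S\cap[i-1]}$, evaluated at the symbols $X'_{S\cap[i-1]}$ already generated. Likewise, let $\nu_i$ be the conditional law of $Y_i$ given $Z$ and $Y_{S\cap[i-1]}$, evaluated at $Y'_{S\cap[i-1]}$. Put $d_i=\|\mu_i-P\|+\|\nu_i-Q\|$, and draw $(X'_i,Y'_i)$ from
\begin{equation}\label{eq:local}
\sigma_i=\mu_i\otimes\nu_i+(\sigma-P\otimes Q)\,\one\{d_i\leq m\}.
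\end{equation}
This array has marginals $\mu_i$ and $\nu_i$. It is nonnegative because $\sigma\geq m$ and $\|\mu_i\otimes\nu_i-P\otimes Q\|\leq d_i$. Finally, draw $X'_{S^c}$ from the conditional law of $X_{S^c}$ given $Z$ and $X_S$, evaluated at $X'_S$.

Apart from $Z$, the law $\mu_i$ depends only on the past of $X'$, and $\nu_i$ only on the past of $Y'$. Hence
\begin{equation}\label{eq:marginals}
(Z,X')\stackrel{d}{=}(Z,X),\qquad (Z,Y')\stackrel{d}{=}(Z,Y).
\end{equation}
Pinsker's inequality gives $d_i^2\leq4D(\mu_i\|P)+4D(\nu_i\|Q)$. By the chain rule, (\ref{eq:start}), (\ref{eq:budget}) and (\ref{eq:marginals}), for all large $n$,
\begin{equation}\label{eq:dsum}
\EE\sum_{i\in S}d_i^2\leq8\beta\delta'n.
\end{equation}

We need two properties of (\ref{eq:local}). First,
\begin{equation}\label{eq:expand}
\sigma_i=\sigma+(\mu_i-P)\otimes Q+P\otimes(\nu_i-Q)+\xi_i,\qquad\|\xi_i\|\leq3d_i^2/m^2,
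\end{equation}
where $\xi_i=(\mu_i-P)\otimes(\nu_i-Q)-(\sigma-P\otimes Q)\one\{d_i>m\}$. Second,
\begin{equation}\label{eq:localdiv}
D(\sigma_i\|\sigma)\leq d_i^2/m^3.
\end{equation}
Indeed, if $d_i\leq m$, the $\chi^2$ bound gives $D(\sigma_i\|\sigma)\leq\|\sigma_i-\sigma\|^2/m\leq d_i^2/m$. Otherwise $D(\sigma_i\|\sigma)\leq\log(1/m)\leq d_i^2/m^3$.

\emph{Step 3: The joint type.}
In this step, $\approx$ denotes equality up to a term that is $o(n)$ in probability, and $\one_z$ is the point mass at $z$. The terms $\one_{(X'_i,Y'_i)}-\sigma_i$, $i\in S$, are bounded martingale differences, so
\begin{equation}\label{eq:mart}
\sum_{i\in S}\one_{(X'_i,Y'_i)}\approx\sum_{i\in S}\sigma_i.
\end{equation}
By (\ref{eq:marginals}) and the law of large numbers,
\[
|S|\approx\theta n,\quad\sum_{i\in S}\one_{X'_i}\approx\theta nP,\quad\sum_{i\in S}\one_{Y'_i}\approx\theta nQ,\quad\sum_{i\notin S}\one_{(X'_i,Y'_i)}\approx(1-\theta)n\omega.
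\]
For the last relation, note that $Y'_{S^c}$ is part of $Z$. Taking marginals in (\ref{eq:mart}), we obtain $\sum_{i\in S}(\mu_i-P)\approx0$ and $\sum_{i\in S}(\nu_i-Q)\approx0$. The linear terms in (\ref{eq:expand}) therefore cancel in the sum, and
\[
n(\hat P_{X'Y'}-\pi)\approx\sum_{i\in S}\xi_i.
\]
By (\ref{eq:dsum}), (\ref{eq:expand}) and Markov's inequality, the right-hand side has norm at most $72\beta\delta'n/m^2$ with probability at least $2/3$. Define
\[
\calG=\{(x^n,y^n)\in A'\times B':\ \|\hat P_{x^ny^n}-\pi\|\leq96\beta\delta'/m^2\}.
\]
In view of (\ref{eq:start}) and (\ref{eq:marginals}), we have $\Pr\{(X',Y')\in\calG\}\geq1/2$ for all large $n$.

\emph{Step 4: Counting.}
Write $\sigma=P\times U$ and $V=(1-\theta)W+\theta U$, so that $\pi=P\times V$. Consider a reference law under which $(Z,X')$ is distributed as before, but the symbols $Y'_i$, $i\in S$, are drawn independently from $U(\cdot|X'_i)$. Under this law, $(X',Y')$ has distribution $\mu\times V^n$.

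The likelihood ratio of the actual law of $(Z,X',Y'_S)$ to the reference law is
\[
\prod_{i\in S}\frac{\sigma_i(X'_i,Y'_i)}{\mu_i(X'_i)\,U(Y'_i|X'_i)}.
\]
By (\ref{eq:dsum}) and (\ref{eq:localdiv}), the divergence between the two laws is thus
\[
\EE\sum_{i\in S}D(\sigma_i\|\mu_i\times U)\leq\EE\sum_{i\in S}D(\sigma_i\|\sigma)\leq8\beta\delta'n/m^3.
\]
By data processing, the same divergence is at least $-\frac12\log(\mu\times V^n)(\calG)-\log2$. Hence
\begin{equation}\label{eq:mass}
\frac1{|A'|}\sum_{(x^n,y^n)\in\calG}V^n(y^n|x^n)\geq\frac14\,e^{-16\beta\delta'n/m^3}.
\end{equation}

Since $\pi\geq m$, we have $|\log(V(y|x)/Q(y))|\leq1/m$. Every pair in $\calG$ therefore satisfies
\[
V^n(y^n|x^n)\leq Q^n(y^n)\,e^{n(I(\pi)+96\beta\delta'/m^3)}.
\]
Substitute this into (\ref{eq:mass}) and use $Q^n(B')\leq1$. It follows that some $y^n\in B'$ is paired in $\calG$ with at least
\[
\tfrac{\epsilon}{4}\,|A_n|\,e^{-n(I(\pi)+112\beta\delta'/m^3)}
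\]
codewords. Replacing $y^n$ by a nearest element of $B_n$ changes each joint type by at most $2n^{-1/3}$. For large $n$ that element satisfies (\ref{eq:count}), contrary to the definition of $B_n$.
\end{proof}

\subsection{Proof of Theorem \ref{th:linear}}

We first record two standard facts.

\begin{lemma}\label{lem:basic}
(a) If $\rho<\rho_q(R,E)$, there is a $(P,\delta)$-sequence with $0\leq\delta\leq H(P)-R$ and $P_e(A_n,|A_n|e^{-n\rho})=o(e^{-nE})$.

(b) For every $(P,\delta)$-sequence and every $\rho>I(P,W)$, we have $P_e(A_n,|A_n|e^{-n\rho})\to1$.
\end{lemma}

\begin{proof}
(a) Take codes $\calC_n$ that achieve some $\rho'>\rho$, and partition each of them by type. The parts of size below $|\calC_n|(n+1)^{-|\calX|-1}$ together hold at most a fraction $1/(n+1)$ of the code. Deleting codewords cannot increase a rank. So, with list size $|\calC_n|e^{-n\rho'}$, one of the remaining parts $A_n$ has an error probability at most twice that of $\calC_n$. This list size is at most $|A_n|e^{-n\rho}$ for large $n$. Now pass to a subsequence on which the types and the rates converge.

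(b) For each $y^n$, at most $L$ codewords have rank at most $L$. With $Q_n=P_nW$ and any real $t$, this gives
\[
1-P_e(A_n,L)\leq\Pr\Big\{\frac1n\log\frac{W^n(Y^n|X^n)}{Q_n^n(Y^n)}>t\Big\}+\frac{L\,e^{nt}}{|A_n|}.
\]
Take $L=|A_n|e^{-n\rho}$ and $I(P,W)<t<\rho$. The first term vanishes by Chebyshev's inequality, and the second vanishes as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:linear}]
By Lemma \ref{lem:smooth} and compactness, there are $m,u_0>0$ and $\Lambda\geq1$ such that on $\calK$, for $0\leq u\leq u_0$,
\begin{equation}\label{eq:consts}
\pi_u\geq2m,\qquad\|\pi_u-\pi_0\|\leq\Lambda u,\qquad I(\pi_u)\leq I_q(P,W)+\Lambda u,\qquad\|q\|_\infty\leq\Lambda.
\end{equation}
Choose $\delta_0>0$, depending only on $\calK$, such that $224\Lambda^2\delta_0/m^4\leq\min\{u_0,m/2\}$. Put
\[
g=\sqrt{I(P,W)-I_q(P,W)}.
\]
If $g=0$ or $\delta\geq\delta_0$, then $g^2\leq g\delta\sqrt{\log|\calX|}/\delta_0$. In these cases the claim follows from Lemma \ref{lem:basic}(b), provided that $c\geq\sqrt{\log|\calX|}/\delta_0$.

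Now let $g>0$ and $\delta<\delta'<\delta_0$, and set
\[
\theta=\min\{1,4g/m\},\qquad\eta=\frac{112\,\theta\delta'}{m^4},\qquad u=2\Lambda\eta,\qquad\sigma=\omega+\frac{\pi_u-\omega}{\theta}.
\]
The choice of $\delta_0$ ensures that $u\leq u_0$ and $\Lambda u\leq m\theta/2$. The array $\sigma$ has marginals $P$ and $Q$, and $(1-\theta)\omega+\theta\sigma=\pi_u$.

We check that $\sigma\geq m$ and $\beta\leq\theta/m$. If $\theta=1$, then $\sigma=\pi_u$ and $\beta=1$, so both hold. Suppose that $\theta<1$. The distribution $\pi_0$ is the information projection of $P\otimes Q$ onto a convex set containing $\omega$. The Pythagorean inequality gives $D(\omega\|\pi_0)\leq g^2$, and Pinsker's inequality then gives $\|\omega-\pi_0\|\leq\sqrt2\,g\leq m\theta/2$. Hence $\|\omega-\pi_u\|\leq m\theta$. Both $\sigma$ and $\omega$ are therefore within distance $m$ of $\pi_u\geq2m$, so that $\sigma\geq m$ and $\omega\geq m$. The latter implies $\kappa\geq m$, and thus $\beta\leq\theta/m$.

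Lemma \ref{lem:count} now applies with $\pi=\pi_u$. With probability tending to one, at least $|A_n|e^{-n(I(\pi_u)+\eta)}$ codewords have a score of at least
\[
n\big(\omega(q)+u-\Lambda\eta\big)=n\big(\omega(q)+\Lambda\eta\big).
\]
The normalized score of the transmitted word tends to $\omega(q)$ in probability, so all these words outrank it. The error probability thus tends to one whenever $\rho>I(\pi_u)+\eta$. By (\ref{eq:consts}),
\[
I(\pi_u)+\eta\leq I_q(P,W)+3\Lambda^2\eta\leq I_q(P,W)+1344\,\Lambda^2m^{-5}\,g\,\delta'.
\]
Letting $\delta'\downarrow\delta$ proves the theorem with $c=\max\{1344\Lambda^2m^{-5},\ \sqrt{\log|\calX|}/\delta_0\}$.
\end{proof}

\subsection{Proof of the Converse Part of Theorem \ref{th:main}}

Theorem \ref{th:linear} bounds the gain from a deficit by a linear function. Near $\Pu$ the entropy is flat, so the same deficit gains more when it is spent on moving the composition. This is the mechanism of exact penalties in optimization \cite{Clarke}.

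\begin{proof}
Choose a vector $v$ with $\sum_xv(x)=0$, $\|v\|=1$ and $\partial_vI_q(\Pu,W)=3a>0$, where $\partial_v$ is the derivative in $P$ along $v$. By Lemma \ref{lem:smooth}, there are compact convex neighborhoods $\calP$ of $\Pu$ and $\calV$ of $W$, and constants $p,\Lambda>0$, with the following property. For $P\in\calP$ and $V,V'\in\calV$, the triple $(P,V,q)$ is regular and
\begin{equation}\label{eq:nbhd}
P\geq p,\qquad\partial_vI_q(P,V)\geq2a,\qquad|I_q(P,V)-I_q(P,V')|\leq\Lambda\|V-V'\|.
\end{equation}
Let $c$ be the constant of Theorem \ref{th:linear} for $\calP\times\calV\times\{q\}$, and put $K=c\sqrt{\log|\calX|}$.

Since $\partial_vH(\Pu)=0$, we can choose $R_0<\log|\calX|$ such that $H(P)\geq R_0$ implies
\begin{equation}\label{eq:flat}
P\in\calP,\qquad K|\partial_vH(P)|\leq a.
\end{equation}
By Pinsker's inequality, we can choose $E_0>0$ such that $P\in\calP$ and $D(V\|W|P)\leq E_0$ imply
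\begin{equation}\label{eq:E0}
V\in\calV,\qquad\Lambda\|V-W\|\leq ap.
\end{equation}

Let $R\geq R_0$, $E\leq E_0$ and $\rho<\rho_q(R,E)$, and take the $(P,\delta)$-sequence given by Lemma \ref{lem:basic}(a). We first show that
\begin{equation}\label{eq:penalized}
\rho\leq J_E(P)+K\big(H(P)-R\big).
\end{equation}
For $E=0$ this follows directly from Theorem \ref{th:linear}. For $E>0$, let $V$ satisfy $D(V\|W|P)<E$, and suppose that $\rho>I_q(P,V)+K\delta$. By Theorem \ref{th:linear}, the error probability of $A_n$ over the channel $V$ tends to one. Over that channel,
\[
\frac1n\log\frac{V^n(Y^n|X^n)}{W^n(Y^n|X^n)}\to D(V\|W|P)\quad\text{in probability}.
\]
The error probability over $W$ is then at least $e^{-n(D(V\|W|P)+o(1))}$, a contradiction. Thus $\rho\leq I_q(P,V)+K\delta$. This extends to $D(V\|W|P)=E$ by moving $V$ slightly towards $W$ and using continuity. Since $\delta\leq H(P)-R$, we obtain (\ref{eq:penalized}).

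Now move from $P$ along $v$ until the ray leaves the convex set $\{H\geq R\}$. This set lies in the interior of the simplex, so the exit point $P'=P+\tau v$ has $H(P')=R$. By (\ref{eq:flat}),
\begin{equation}\label{eq:cost}
K\big(H(P)-R\big)\leq a\tau.
\end{equation}
Let $V'$ attain $J_E(P')$, and put
\[
V=W+\frac{V'-W}{1+\tau/p}.
\]
Since $P(x)\leq(1+\tau/p)P'(x)$ for all $x$, convexity of divergence gives $D(V\|W|P)\leq D(V'\|W|P')\leq E$. Moreover, $\Lambda\|V-V'\|\leq\Lambda(\tau/p)\|V'-W\|\leq a\tau$ by (\ref{eq:E0}). Using (\ref{eq:nbhd}) twice, we get
\begin{equation}\label{eq:gain}
J_E(P)\leq I_q(P,V)\leq I_q(P,V')+a\tau\leq I_q(P',V')-a\tau=J_E(P')-a\tau.
\end{equation}
Together, (\ref{eq:penalized})--(\ref{eq:gain}) give $\rho\leq J_E(P')$, which proves (\ref{eq:mainconv}).
\end{proof}

\subsection{Proof of the Direct Part of Theorem \ref{th:main}}

The argument is the usual enumeration of types; compare \cite{Merhav}.

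\begin{proof}
Let $H(P)\geq R$ and $\rho<J_E(P)$. Take $\calC_n$ to be the whole type class of $P_n$, where $P_n\to P$. If $(x^n,y^n)$ has joint type $P_n\times V$, summing over the joint types of the competitors gives
\[
N(x^n,y^n)\leq|\calC_n|\,e^{-nI_q(P_n,V)+O(\log n)}.
\]
An error therefore requires $I_q(P_n,V)\leq\rho+o(1)$. For some $\gamma>0$ and all large $n$, every such $V$ has $D(V\|W|P_n)\geq E+\gamma$. Otherwise, compactness and lower semicontinuity would produce a channel $V$ with $D(V\|W|P)\leq E$ and $I_q(P,V)\leq\rho$, contrary to $\rho<J_E(P)$. Hence the error probability is at most $e^{-n(E+\gamma)+O(\log n)}$.
\end{proof}

\subsection{The List Capacity for Almost Every Channel and Metric}

The following lemma translates results on the ratio into results on the list capacity.

\begin{lemma}\label{lem:convert}
For every $\Theta\geq0$,
\begin{equation}\label{eq:convert}
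\Cd_q(\Theta)=\sup_{0\leq R\leq\log|\calX|}\min\{R,\ \rho_q(R)+\Theta\}.
\end{equation}
If $\rho_q=F_q$ on $[R_0,\log|\calX|]$ and $\Gamma_q(\Theta)\geq R_0$, then $\Cd_q(\Theta)=\Gamma_q(\Theta)$.
\end{lemma}

\begin{proof}
If the rate $R$ is achievable with lists of size $e^{n\Theta}$, then $\rho_q(R)\geq R-\Theta$ by definition. This proves one inequality.

For the other, let codes $\calC_n$ achieve $\rho$ at rate $R$, and let $0<R'<\min\{R,\rho+\Theta\}$. Keep a uniformly random subset of $\lceil e^{nR'}\rceil$ codewords. The transmitted word is still uniform on $\calC_n$. Condition on this word and on the output. If its original rank is at most $|\calC_n|e^{-n\rho}$, the expected number of its surviving competitors is at most $\lceil e^{nR'}\rceil e^{-n\rho}=o(e^{n\Theta})$. By Markov's inequality, $R'$ is achievable. This proves (\ref{eq:convert}).

With $F_q$ in place of $\rho_q$, the right-hand side of (\ref{eq:convert}) equals $\Gamma_q(\Theta)$. We have $\rho_q\geq F_q$ everywhere, and the rates below $R_0$ contribute at most $R_0$. The last assertion follows.
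\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ae}]
It suffices to show that $\rho_q=F_q$ on some interval $[R_0,\log|\calX|]$ with $R_0<\log|\calX|$. Indeed, Lemma \ref{lem:convert} then applies to all $\Theta\geq\Theta_0=\max\{0,R_0-I_q(\Pu,W)\}$. Here $\Theta_0<\Theta_{\max}$, because $\Theta_{\max}>0$ whenever $W>0$ or $(\Pu,W,q)$ is regular. Under the assumptions of Theorem \ref{th:main}(i), there is nothing more to prove.

Put $\Delta(W,q)=(\Pu\times W-\Pu\otimes\Pu W)(q)$. This is a nonzero polynomial, so almost every pair has $W>0$ and $\Delta\neq0$.

On the open set $\{W>0,\ \Delta>0\}$, the triple $(\Pu,W,q)$ is regular, and the gradient of $I_q(\cdot,W)$ at $\Pu$ is analytic in $(W,q)$. Each connected component of this set contains a matched pair, since by (\ref{eq:matchedreg}) we can move $q$ along a segment to $\log W$. The uniform input achieves capacity only if $D(W(\cdot|x)\|\Pu W)$ does not depend on $x$. This analytic condition does not hold for all positive channels, so it fails on a dense set of them. Each component thus contains a matched pair for which $\Pu$ is not optimal. At such a pair the gradient is nonzero, by concavity of mutual information. The gradient therefore vanishes only on a null set, and Theorem \ref{th:main} applies almost everywhere.

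It remains to treat $\Delta=-3\gamma<0$. Choose $R_0<\log|\calX|$ such that $\|q\|_\infty\sqrt{2(\log|\calX|-R_0)}\leq\gamma$, and such that $H(P)\geq R_0$ implies $P>0$ and $(P\otimes Q)(q)\geq\omega(q)+2\gamma$. Consider a $(P,\delta)$-sequence with $\delta\leq H(P)-R_0$. The coordinate marginals $p_i$ of a uniform codeword satisfy $\sum_iD(p_i\|P)\leq n\delta+o(n)$. By Pinsker's inequality,
\[
\frac1n\sum_i\|p_i-P\|\leq\sqrt{2\delta}+o(1).
\]
With probability tending to one, the average score of the codewords at $Y^n$ therefore exceeds that of the transmitted word by at least $n\gamma/2$. As scores are bounded by $n\|q\|_\infty$, a fraction of at least $\gamma/(4\|q\|_\infty)$ of the code then outranks the transmitted word. By Lemma \ref{lem:basic}(a), $\rho_q(R)=0$ for $R\geq R_0$. Since $0\leq F_q\leq\rho_q$, the two functions agree there.
\end{proof}

\section{Nearly Matched List Decoding}\label{sec:near}

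In the previous section, the gain from structure was dominated because the entropy is flat near $\Pu$. For a nearly matched metric the gain is small in itself, owing to the square root in (\ref{eq:linear}). This gives a much longer interval of rates. Define
\[
H^*=\max\{H(P):\ I(P,W)=C\}.
\]
Thus $H^*-C$ is the largest equivocation $H(X|Y)$ of a capacity-achieving input.

\subsection{The Capacity Above the Equivocation}

\begin{theorem}\label{th:near}
Let $W>0$ and $H^*<R_1\leq\log|\calX|$. There is $\epsilon>0$ such that every metric with $\|q-\log W\|_\infty\leq\epsilon$ satisfies
\[
\rho_q(R)=\max_{P:\,H(P)\geq R}I_q(P,W)\qquad\text{for all }R\in[R_1,\log|\calX|].
\]
\end{theorem}

\begin{corollary}\label{cor:near}
Let $W>0$, suppose that $\Pu$ does not achieve capacity, and let $\Theta_1>H^*-C$. Then (\ref{eq:listcap}) holds for all $\Theta\geq\Theta_1$, for every metric sufficiently close to $\log W$.
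\end{corollary}

To deduce the corollary, mix a capacity-achieving input of entropy $H^*$ with a small amount of $\Pu$. This gives $P>0$ and $R_1$ with
\[
H^*<R_1<\min\{H(P),\ I(P,W)+\Theta_1\}.
\]
By Lemma \ref{lem:smooth}, $\Gamma_q(\Theta_1)\geq R_1$ for $q$ near $\log W$. Theorem \ref{th:near} and Lemma \ref{lem:convert} then apply.

\begin{proof}[Proof of Theorem \ref{th:near}]
Note that $C>0$, since otherwise $H^*=\log|\calX|$. Suppose that the theorem is false. Then there are metrics $q_k\to\log W$, rates $R_k\to R\geq R_1$, and numbers $\rho_k$ with
\begin{equation}\label{eq:contra}
F_{q_k}(R_k)<\rho_k<\rho_{q_k}(R_k).
\end{equation}
For each $k$, Lemma \ref{lem:basic} gives a $(P^{(k)},\delta_k)$-sequence whose error probability at $\rho_k$ vanishes, with
\[
0\leq\delta_k\leq H(P^{(k)})-R_k,\qquad\rho_k\leq I(P^{(k)},W).
\]
We may assume that $P^{(k)}\to P$, so that $H(P)\geq R$.

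Let $F(R)=\max\{I(P',W):H(P')\geq R\}$, which is smaller than $C$ because $R>H^*$. We claim that $\liminf_kF_{q_k}(R_k)\geq F(R)$. Mixing a maximizer with a small amount of $\Pu$ gives a positive input whose entropy is at least $R_k$ for all large $k$. (If $R=\log|\calX|$, this input is $\Pu$ itself.) By Lemma \ref{lem:smooth} and (\ref{eq:matchedreg}), its LM rate under $q_k$ converges to its mutual information, and the claim follows. Together with (\ref{eq:contra}), the claim gives $I(P,W)=F(R)$.

Choose $P^+>0$ with $I(P^+,W)>F(R)$, and put $v=P^+-P$. By concavity, $I(P+\tau v,W)>F(R)$ for $0<\tau\leq1$. By the definition of $F(R)$,
\begin{equation}\label{eq:drop}
H(P+\tau v)<R\leq H(P)\qquad(0<\tau\leq1).
\end{equation}
If $P$ had a zero entry, the entropy would initially increase along $v$. Hence $P>0$, and $(P,W,\log W)$ is regular. Also, $\partial_vI(P,W)>0$ by concavity.

Take a compact neighborhood of this triple that consists of regular triples, and on which $\partial_vI_q\geq a>0$ and $|\partial_vH|\leq b$ for some constants $a,b$. Applying Theorem \ref{th:linear} to it gives, for large $k$,
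\[
\rho_k\leq I_{q_k}(P^{(k)},W)+K_k\big(H(P^{(k)})-R_k\big),
\]
where $K_k=c\,\big(I(P^{(k)},W)-I_{q_k}(P^{(k)},W)\big)^{1/2}\to0$.

Fix $\tau_0>0$ so small that, for large $k$, the triples $(P^{(k)}+\tau v,W,q_k)$ with $0\leq\tau\leq\tau_0$ lie in the neighborhood. By (\ref{eq:drop}), $H(P^{(k)}+\tau_0v)<R_k\leq H(P^{(k)})$ for large $k$. So there is $\tau_k\in[0,\tau_0]$ with $H(P^{(k)}+\tau_kv)=R_k$. As soon as $K_kb\leq a$, we obtain
\[
\rho_k\leq I_{q_k}(P^{(k)},W)+K_kb\,\tau_k\leq I_{q_k}(P^{(k)}+\tau_kv,W)\leq F_{q_k}(R_k),
\]
which contradicts (\ref{eq:contra}).
\end{proof}

\subsection{Sharpness of the Assumptions}

We adapt Lapidoth's parallel channel example \cite{Lapidoth} to lists. Let $W_0>0$ be a binary-input binary-output channel with distinct rows, capacity $C_0$ and optimal input $P_0$. Let $W=W_0\otimes W_0$, and give the two components slightly different weights:
\[
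q_\epsilon\big((x_1,x_2),(y_1,y_2)\big)=\log W_0(y_1|x_1)+(1+\epsilon)\log W_0(y_2|x_2).
\]
The matrix $W$ is invertible, so $I(\cdot,W)$ has a negative definite Hessian. Its unique maximizer is $P^*=P_0\otimes P_0$, and $H^*=2H(P_0)$.

\begin{theorem}\label{th:sharp}
For this family, write $C_{\mathrm{LM}}(\epsilon)=\max_PI_{q_\epsilon}(P,W)$.

(a) For every $R<H^*$ and all sufficiently small $\epsilon>0$, we have $\rho_{q_\epsilon}(R)>C_{\mathrm{LM}}(\epsilon)$.

(b) If $W_0$ is a binary symmetric channel, then for each sufficiently small $\epsilon>0$ there is $c_\epsilon>0$ such that
\[
\rho_{q_\epsilon}(\log4-\delta)\geq C_{\mathrm{LM}}(\epsilon)+c_\epsilon\delta\qquad\text{for all }0<\delta<\log2-C_0.
\]
\end{theorem}

Part (a), with $P_0$ nonuniform, shows that the threshold $H^*$ in Theorem \ref{th:near} cannot be lowered in general. The same holds for the threshold $H^*-C$ in Corollary \ref{cor:near}: for $\Theta<H^*-C$, use (\ref{eq:convert}) with $C+\Theta<R<H^*$. Part (b) shows that the non-stationarity assumption in Theorem \ref{th:main} cannot be dropped. It also shows that the term linear in $\delta$ in Theorem \ref{th:linear} cannot be replaced by $o(\delta)$.

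\begin{proof}
Let $\omega_0=P_0\times W_0$. The set $\Pi(P_0,P_0W_0)$ is a segment with $\omega_0$ in its interior. Parametrize it by $u=(\pi-\omega_0)(\log W_0)$, and let $f(u)=I(\pi)$. The function $f$ is convex, and by (\ref{eq:identity}) it satisfies $f(u)=C_0+u+u^2/(2b)+O(|u|^3)$ for some $b>0$. The concave function $G(s)=\min_u\{f(u)-su\}$ is therefore smooth near $1$, with
\[
G(s)=C_0-\tfrac b2(s-1)^2+O(|s-1|^3).
\]
Restricting (\ref{eq:LM}) to product couplings and applying Lagrange duality, we get
\begin{equation}\label{eq:dual}
I_{q_\epsilon}(P^*,W)\leq\min_{u_1+(1+\epsilon)u_2\geq0}\{f(u_1)+f(u_2)\}=\max_{s\geq0}\{G(s)+G((1+\epsilon)s)\}.
\end{equation}
Let $s$ be the maximizer and $s'=(1+\epsilon)s$. The equation $G'(s)+(1+\epsilon)G'(s')=0$ gives $s'=1+\epsilon/2+O(\epsilon^2)$. Hence, for small $\epsilon>0$, we have $s'>1$ and
\begin{equation}\label{eq:gap}
\gamma_\epsilon:=C_0-G(s')=b\epsilon^2/8+O(\epsilon^3)>0.
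\end{equation}

Fix $\alpha\in(0,1)$, and let $\calC_n$ be the product of three codes. On the first component use a whole type class of length $n$. On the second component use a whole type class of length $n-\lfloor\alpha n\rfloor$, followed by an ordinary code for $W_0$ of length $\lfloor\alpha n\rfloor$. Both types tend to $P_0$. The ordinary code has rate tending to $C_0$ and vanishing maximal error probability. The rate of $\calC_n$ tends to
\[
R_\alpha=H^*-\alpha\big(H(P_0)-C_0\big).
\]

The rank is at most
\[
\sum_{\bar x^n\in\calC_n}e^{s(q_n(\bar x^n,Y^n)-q_n(X^n,Y^n))},
\]
with $q=q_\epsilon$, and this sum factors over the three codes. Each factor is a sum of likelihood ratios raised to a power $t\in\{s,s'\}$. For a type class $\calT$ of length $\ell$, the enumeration of joint types bounds the factor by $|\calT|e^{-\ell(G(t)-o(1))}$, with probability tending to one.

For the ordinary code, the posterior probability of the transmitted word is at least $1/2$ with probability tending to one. The sum of the likelihood ratios is then at most $2$, and since $s'>1$, the factor is at most $2^{s'}$. Using (\ref{eq:dual}), we conclude that
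\begin{equation}\label{eq:better}
\rho_{q_\epsilon}(R_\alpha)\geq G(s)+(1-\alpha)G(s')+\alpha C_0\geq I_{q_\epsilon}(P^*,W)+\alpha\gamma_\epsilon.
\end{equation}

It remains to compare $I_{q_\epsilon}(P^*,W)$ with $C_{\mathrm{LM}}(\epsilon)$. Let $P_\epsilon$ attain the latter. Since $I(P_\epsilon,W)\geq I_{q_\epsilon}(P^*,W)\to C$, we have $P_\epsilon\to P^*$ as $\epsilon\to0$.

For (a), consider $I(P,W)-I_{q_\epsilon}(P,W)$ near $(P,\epsilon)=(P^*,0)$. It is analytic, it is nonnegative for both signs of $\epsilon$, and it vanishes at $\epsilon=0$. It therefore equals $\epsilon^2\phi(P,\epsilon)$ with $\phi$ continuous. Thus
\[
C_{\mathrm{LM}}(\epsilon)\leq C-\epsilon^2\phi(P_\epsilon,\epsilon)=I_{q_\epsilon}(P^*,W)+o(\epsilon^2).
\]
Fix $\alpha$ with $R_\alpha\geq R$. Then (\ref{eq:gap}) and (\ref{eq:better}) prove (a).

For (b), the input $P^*$ is uniform. By Lemma \ref{lem:smooth}, for small $\epsilon$ the function $I_{q_\epsilon}(\cdot,W)$ is concave on a fixed ball around $P^*$, and this ball contains $P_\epsilon$. The function is invariant under flipping either input bit. Averaging $P_\epsilon$ over these flips shows that $C_{\mathrm{LM}}(\epsilon)=I_{q_\epsilon}(P^*,W)$. Now (\ref{eq:better}) gives (b) with $c_\epsilon=\gamma_\epsilon/(\log2-C_0)$.
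\end{proof}

\section{Summary and Discussion}\label{sec:disc}

When codewords may be repeated, the mismatched list capacity is a shift of the mismatch capacity, and it is equally hard to evaluate at every list size. We have shown that this changes when the codewords are distinct. For regular triples, a constant composition code can improve on the LM rate only in proportion to its deficit. As a result, the list capacity has the single-letter form (\ref{eq:listcap}) in two settings: (a) for almost every channel and metric, from some $\Theta_0<\Theta_{\max}$ onwards; (b) for strictly positive channels whose capacity is not achieved by the uniform input, from any fixed exponent above $H^*-C$ onwards, when the metric is close enough to $\log W$. Under the assumptions of Theorem \ref{th:main}(i), whole type classes also attain the optimal tradeoff with the error exponent, at high rates and small exponents.

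The constants were not optimized, and for a severely mismatched metric the interval that the proof provides may be very short. The results do not determine the mismatch capacity itself. Three problems remain open. The first is to find the smallest valid $\Theta_0$ for a given pair. The second is to find the slope of $\rho_q$ at $\log|\calX|$ when the uniform input is stationary, as it is for symmetric pairs. The third concerns metrics for which the second inequality in (\ref{eq:regular}) is an equality, such as the erasures-only metric.

\end{document}
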